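\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,a4wide}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks=true]{hyperref}

\newcommand\R{\mathbb{R}}
\newcommand\PP{\mathbb{P}}
\newcommand\QQ{\mathbb{Q}}
\newcommand\calR{\mathcal{R}}
\newcommand\calN{\mathcal{N}}
\newcommand\calD{\mathcal{D}}
\newcommand\calG{\mathcal{G}}
\newcommand\calS{\mathcal{S}}
\newcommand\calU{\mathcal{U}}
\newcommand\calV{\mathcal{V}}
\newcommand\calY{\mathcal{Y}}
\newcommand\calP{\mathcal{P}}
\newcommand\eps{\varepsilon}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]

\title{Separating GSVD from SVD by matrix-free computation with limited storage}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
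\maketitle

\begin{abstract}
The generalized singular value decomposition (GSVD) of a matrix pair is a singular value decomposition (SVD) in a weighted inner product. We ask whether it is also as cheap as an SVD for an algorithm that uses the matrices and their transposes only in matrix-vector products, has storage for $w$ vectors, and cannot read its own output. For the singular vectors the answer is no. In exact arithmetic, the SVD of a generic $n\times n$ matrix can be computed with $O(n\log n)$ products and $O(\log n)$ vectors. For a generic pair of $n\times n$ matrices and $w$ up to a fixed fraction of $n$, any one of the three singular vector matrices of the GSVD, or the inverse of the right one, requires $\Omega(n^2/w)$ products. This is attained within a factor $O(\log n)$ once $w$ exceeds a multiple of $\log n$. For the vectors of the generalized Golub-Kahan bidiagonalization, written in any order, the cost is $\Theta(n^2/w)$ once $w$ exceeds a constant. A separation persists in finite precision. For accuracy $n^{-12}$, storage $O(n\log^2n)$ bits and well-separated singular values, the SVD takes $O(n\log^2n)$ products, whereas the right generalized singular vectors of polynomially conditioned pairs take $\Omega(n^{3/2})$. The lower bounds allow adaptivity and randomization.
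\end{abstract}

\section{Introduction}
The generalized singular value decomposition (GSVD), due to Van Loan \cite{VanLoan} and to Paige and Saunders \cite{PaigeSaunders}, diagonalizes two matrices with a common right factor. We need it only for square nonsingular matrices, where it takes the following form.

\begin{theorem}[GSVD]
Let $A,L\in\R^{n\times n}$ be nonsingular. There are orthogonal matrices $P_A,P_L$ and an invertible matrix $X$ such that
\begin{equation}\label{gsvd}
A=P_AC_AX^{-1},\qquad L=P_LS_LX^{-1},
\end{equation}
where $C_A=\diag(c_i)$, $S_L=\diag(s_i)$, $1>c_1\ge\dots\ge c_n>0$ and $s_i=(1-c_i^2)^{1/2}$.
\end{theorem}

Denote the columns of $P_A$, $P_L$, $X$ and $X^{-\top}$ by $p_{A,i}$, $p_{L,i}$, $x_i$ and $y_i$. Li \cite{Li} showed that the two factorizations in \eqref{gsvd} are the singular value expansions of $v\mapsto Av$ and $v\mapsto Lv$ when $\R^n$ carries the inner product of $M=A^\top A+L^\top L$. From this he derived a generalized Golub-Kahan bidiagonalization (\textsf{gGKB}), and he proposed transferring other methods for the singular value decomposition (SVD) in the same way.

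The standard Golub-Kahan bidiagonalization (GKB) \cite{GolubKahan} is economical in two respects at once: in exact arithmetic it reduces an $n\times n$ matrix completely with $2n$ matrix-vector products, and it holds only a few vectors. For a pair, each economy is available separately. With $2n$ products one can read $A$ and $L$, but one must then store them. With a few vectors one can run \textsf{gGKB}, but every step solves a system with $M$, and $n$ exact inner iterations cost of order $n^2$ products. Can some other algorithm have both economies?

Existing methods do not. The joint bidiagonalization of Zha \cite{Zha} and its recent refinements \cite{FangJia} solve a least squares problem at each step. Inverse-free and Davidson-type methods \cite{GolubYe,ZwaanHochstenbach} avoid these solves but aim at a few components. Simultaneous tridiagonalization of two symmetric matrices \cite{Garvey} involves the inverse of a member of the pencil, also in Sidje's three-term version \cite{Sidje}. The Faber-Manteuffel theory \cite{FaberManteuffel,LiesenStrakos} does exclude certain short recurrences, but it concerns one matrix and recurrences of a prescribed form.

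Lower bounds for arbitrary algorithms come from two directions. The first counts products; see \cite{Simchowitz,Braverman} and the recent results \cite{DEM,Chen}. Ge et al.\ \cite{Ge} observed that a linear system can be encoded in a generalized eigenvector. These works leave storage unrestricted, so their bounds cannot exceed $O(n)$. The second direction restricts storage. With the method of Borodin and Cook \cite{BorodinCook}, Abrahamson \cite{Abrahamson} obtained time-space tradeoffs for inversion and other matrix problems; see also \cite{BKW}. They count entries read, whereas a single product may depend on all $n^2$ entries. Marsden et al.\ \cite{Marsden} proved memory-query tradeoffs for nonsmooth convex optimization, since strengthened in \cite{Menart} and elsewhere, through a game in which null vectors of a matrix must be found by revealing rows. We know of no published superlinear lower bound on the number of exact products needed for the GSVD.

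In this paper we show that the two economies are incompatible. Consider algorithms that store $w$ vectors and send their results to a write-only output. In exact arithmetic we require their steps to be locally Lipschitz, which prevents the packing of many real numbers into one. Let $C$ be a sufficiently large absolute constant, let $w\le n/C$, and ask for correctness on almost every input. Then the following statements hold.
\begin{enumerate}
\item The full SVD takes $O(n\log n)$ products with $w=O(\log n)$ (Theorem \ref{thm:svd}).
\item Any one of $P_A$, $P_L$, $X$, $X^{-\top}$ takes $\Omega(n^2/w)$ products (Theorem \ref{thm:exact}). All four can be computed with $O(n^2\log n/w)$ products if $w\ge C\log n$ (Theorem \ref{thm:upper}).
\item For $w\ge C$, the \textsf{gGKB} vectors of a given starting vector, written in any order, take $\Theta(n^2/w)$ products. If they are written in their natural order, the lower bound holds even when the algorithm chooses the starting vector (Theorems \ref{thm:exact} and \ref{thm:upper}).
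\end{enumerate}
In particular, with a bounded number of vectors, the nested form of \textsf{gGKB} is optimal up to a constant factor.

These lower bounds are limits of bounds for algorithms with finitely many bits of storage, on whose steps we impose only measurability (Theorems \ref{thm:all} and \ref{thm:right}). The latter theorem also separates the two problems at polynomial accuracy, with $n^{3/2}$ in place of $n^2$ and for the right vectors only. All our lower bounds concern vectors. We prove none for the values $c_i$ alone.

The mechanism is that a group of GSVD components supplies equally many independent null vectors of $(A^\top,L^\top)$. A run of $n/40$ products can find such vectors to high accuracy only if about as many were stored when it began. The main technical steps are a tail bound for finding null vectors by adaptive products on both sides, and an argument that extracts null vectors from the $y_i$, although these do not display them.

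Section \ref{sec2} fixes the computational model. Section \ref{sec3} contains the two probabilistic estimates, and Section \ref{sec4} deduces the lower bounds. The algorithms are given in Section \ref{sec5}, and Section \ref{sec6} lists what remains open.

\section{GSVD, gGKB and matrix-free algorithms}\label{sec2}
Norms and distances are Euclidean, and $\log$ has base $2$. We write $\calR(\cdot)$ and $\calN(\cdot)$ for range and null space, and $\calP_{\calV}$ for the orthogonal projector onto $\calV$. A Gaussian matrix has independent standard normal entries. Put
\[
Z=(A^\top,L^\top)^\top,\qquad M=Z^\top Z,\qquad H=M^{-1}A^\top A .
\]
From \eqref{gsvd} we have $X^\top MX=I_n$ and
\begin{equation}\label{rel}
Hx_i=c_i^2x_i,\quad Ax_i=c_ip_{A,i},\quad Lx_i=s_ip_{L,i},\quad A^\top p_{A,i}=c_iy_i,\quad L^\top p_{L,i}=s_iy_i .
\end{equation}
The \textsf{gGKB} process of \cite{Li}, with starting vector $b\ne0$ and $v_0=0$, is
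\begin{equation}\label{ggkb}
\beta_1u_1=b,\qquad \alpha_iv_i=M^{-1}A^\top u_i-\beta_iv_{i-1},\qquad \beta_{i+1}u_{i+1}=Av_i-\alpha_iu_i .
\end{equation}
The $u_i$ are orthonormal and the $v_i$ are $M$-orthonormal. If $\Psi$ is square and $\Psi^\top M\Psi=I_n$, then $u_i$ and $\Psi^{-1}v_i$ are the standard GKB vectors of $A\Psi$.

A \emph{matrix-free algorithm with $T$ products} keeps a state. At step $t=1,\dots,T$ it selects, as a function of $t$ and the state, one of $A,A^\top,L,L^\top$ and a vector, and it receives the exact product. As a function of $t$, the state and this product, it then forms its new state and may write some vectors. Each written vector has a label in $\{1,\dots,n\}$, and a run that uses a label twice for the same list of vectors counts as a failure. Written vectors cannot be read again. All these functions are measurable. They and the initial state may depend on a random seed, which is independent of the input and is stored free of charge. We measure storage in two ways.

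An \emph{$S$-bit algorithm} has its state in $\{0,1\}^S$. Its output $\hat z\neq0$ is \emph{$\eps$-accurate} for $z$ if $\sin\angle(\hat z,z)\le\eps$. Throughout, $\ell=\log(1/\eps)$.

An \emph{exact algorithm with $w$ vectors} has its state in $\R^{wn}$. For almost every input and seed, it must write the required vectors exactly, up to nonzero factors, and each step must be regular in the following sense. In a neighborhood of the state and product that occur, the selected matrix and the labels are constant, while the selected vector, the new state and the outputs are Lipschitz functions. This covers programs built from arithmetic operations, square roots, simple eigenpairs and comparisons that almost surely meet no breakdown or tie.

Storage enters the lower bounds only through the following form of the Borodin-Cook argument \cite{BorodinCook}.

\begin{lemma}\label{lem:segment}
Let the input be random, let $\calG$ be a set of inputs of probability at least $3/4$, and let $q,g\ge1$ be integers. For each input, let certain families of $g$ labelled vectors be called correct. Assume that for every set $I$ of $g$ labels, and every deterministic algorithm with $q$ products and unlimited storage that returns one vector for each label in $I$,
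\begin{equation}\label{segment}
\PP(\text{the input is in $\calG$ and the family is correct})<2^{-S-2}n^{-g-1}.
\end{equation}
Suppose that with probability at least $1/2$ the output of an $S$-bit algorithm contains a subsequence of $k\le n$ vectors in which any $g$ consecutive ones form a correct family. Then $T\ge q(k/g-1)$.
\end{lemma}
\begin{proof}
Fix a seed for which the algorithm succeeds on an input in $\calG$ with probability at least $1/4$. If $T<q(k/g-1)$, the steps can be divided into fewer than $k/g\le n$ segments of length at most $q$. In a successful run, some segment writes a correct family. A segment, a state at its beginning and a set $I$ define an algorithm as in \eqref{segment}, which returns the first vector written with each label in $I$, or zero if there is none. There are at most $n2^Sn^g$ such triples. The union bound gives a probability below $1/4$, a contradiction.
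\end{proof}

\section{Finding null vectors by matrix-vector products}\label{sec3}
In this section algorithms are deterministic and have unlimited storage. We use a standard property of Gaussian matrices; compare \cite{Simchowitz,Braverman}. Suppose that a Gaussian $G$ has been applied adaptively to vectors spanning $\calV$, and $G^\top$ to vectors spanning $\calU$. Conditionally on the answers, $G$ is distributed as
\begin{equation}\label{cond}
G\calP_{\calV}+\calP_{\calU}G\calP_{\calV^\perp}+\calP_{\calU^\perp}G'\calP_{\calV^\perp},
\end{equation}
where the first two terms are known and $G'$ is Gaussian. This follows by induction, because each answer is a linear observation chosen from the past. If two independent Gaussian matrices are queried, they remain conditionally independent.

\subsection{A single Gaussian matrix}

\begin{lemma}\label{lem:small}
Let $G$ be Gaussian with $N$ rows and at least $N+a$ columns, where $a\ge2$ is even. The probability that at least $g$ of its $N$ singular values are at most $\eta$ is at most $(N\eta)^{ga}$.
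\end{lemma}
\begin{proof}
On this event the sum of the principal minors of order $g$ of $(GG^\top)^{-1}$ is at least $\eta^{-2g}$, so one of them is at least $(N\eta^2)^{-g}$. The reciprocal of a fixed minor is the Gram determinant of $g$ rows of $G$ projected off the other rows. It is therefore a product of $g$ independent variables $\chi_j^2$ with $j\ge a+1$. Each has negative moment of order $a/2$ equal to $1/((j-2)(j-4)\cdots(j-a))\le1$. Markov's inequality and the union bound give $N^g(N\eta^2)^{ga/2}\le(N\eta)^{ga}$.
\end{proof}

We say that a subspace $\calD$ is \emph{$\delta$-close} to a subspace $\calU$ if $\dist(z,\calU)\le\delta\|z\|$ for all $z\in\calD$. The next proof compares $G$ with a wider matrix, whose transpose has no null space.

\begin{proposition}\label{prop:null}
Let $G\in\R^{N\times\nu}$ be Gaussian, with $N=\nu+h$, $h\ge0$ and $\nu\ge8$. Let $a\ge2$ be even with $h+a\le2\nu$, and let $0<\delta\le1/2$. An algorithm makes at most $\nu/2$ products with $G$ and $G^\top$, and $\calU$ is the span of the vectors to which it applies $G^\top$. Then the probability that $\|G\|\le N$ and some $g$-dimensional subspace of $\calN(G^\top)$ is $\delta$-close to $\calU$ is at most
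\[
(2N^2\delta)^{ga/9}\,e^{(h+a)^2/8}.
\]
\end{proposition}
\begin{proof}
Projecting that subspace onto $\calU$ gives a $g$-dimensional subspace of $\calU$ on which $\|G^\top z\|\le\eta\|z\|$, where $\eta=2N\delta$. Let $E$ be the event that such a subspace of $\calU$ exists.

We answer the queries while maintaining matrices $U,V$ with orthonormal columns and $F=GV$, all initially empty. The columns of $U$ span the queries to $G^\top$, and $\calR(G^\top U)\subseteq\calR(V)$. A query $Gx$ with $x\in\calR(V)$ has the answer $FV^\top x$, and a query $G^\top z$ with $z\in\calR(U)$ has the answer $VF^\top z$. Any other query is brought to this form by one of two moves.
\begin{itemize}
\item[(a)] For $Gx$, append to $V$ the normalized component $v$ of $x$ orthogonal to $V$, and append $f=Gv$ to $F$.
\item[(b)] For $G^\top z$, append to $U$ the normalized component $u$ of $z$ orthogonal to $U$. Write $(I-VV^\top)G^\top u=\rho v$ with $\rho>0$ and $\|v\|=1$. Append $v$ to $V$ and $f=Gv$ to $F$.
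\end{itemize}
By \eqref{cond}, the conditional laws of these moves are as follows, with $\xi$ a new Gaussian vector. In (a), $f=(I-UU^\top)\xi$. In (b), $\rho^2$ is $\chi_j^2$, where $j\ge\nu/2$ is the dimension of $\calR(V)^\perp$ before the move; $v$ is independent and uniform on the unit sphere of that space; and $f=\rho u+(I-UU^\top)\xi$ with the updated $U$. Let $\PP$ be the law of the record of all moves. Since $\|G^\top z\|=\|F^\top z\|$ on $\calR(U)$, the record determines $E$.

Put $d=h+a$, and let $\QQ$ be the law obtained by replacing $\chi_j^2$ with $\chi_{j+d}^2$ in every move (b). This law can be realized with a Gaussian $\widetilde G\in\R^{N\times(N+a)}$ and a second matrix $\widetilde V$, hidden from the algorithm. In (a), append to $\widetilde V$ a unit vector $\tilde v$ orthogonal to it, chosen by a fixed rule. In (b), define $\rho$ and $\tilde v$ from $\widetilde G$ and $\widetilde V$, append $\tilde v$, and draw $v$ independently from its uniform law. In both cases take $f=\widetilde G\tilde v$. By \eqref{cond} the record has law $\QQ$, and now $\|F^\top z\|=\|\widetilde G^\top z\|$ on $\calR(U)$. The minimax principle and Lemma \ref{lem:small} yield $\QQ(E)\le(N\eta)^{ga}$.

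Let $\phi_j$ be the density of $\chi_j^2$. The ratio $\Lambda=d\PP/d\QQ$ is the product of $\phi_j(\rho^2)/\phi_{j+d}(\rho^2)$ over the moves (b). With $\psi=\ln\Gamma$,
\[
\ln\int_0^\infty\phi_j^{9/8}\phi_{j+d}^{-1/8}
=\psi\Big(\frac j2-\frac d{16}\Big)+\frac18\psi\Big(\frac j2+\frac d2\Big)-\frac98\psi\Big(\frac j2\Big).
\]
All three arguments are at least $\nu/8\ge1$, and $\psi''(t)\le2/t\le16/\nu$ for $t\ge\nu/8$. In the Taylor expansion at $j/2$ the constant and linear terms cancel, so the expression is at most
\[
\frac12\cdot\frac{16}{\nu}\Big(\frac{d^2}{256}+\frac{d^2}{32}\Big)=\frac{9d^2}{32\nu}.
\]
There are at most $\nu/2$ moves. Successive conditioning gives $\mathbb E_{\QQ}\Lambda^{9/8}\le e^{9d^2/64}$, and H\"older's inequality gives $\PP(E)\le\QQ(E)^{1/9}e^{d^2/8}$.
\end{proof}

\subsection{A Gaussian matrix pair}
Let $A,L\in\R^{n\times n}$ be independent and Gaussian, and define
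\begin{equation}\label{good}
\calG=\{\|A\|,\|L\|,\|A^{-1}\|,\|L^{-1}\|\le n\}.
\end{equation}
Then $\PP(\calG)\to1$ as $n\to\infty$, since $\mathbb E\|A\|\le2\sqrt n$ \cite{DavidsonSzarek} and $\PP(\|A^{-1}\|\ge t)\le2.35\sqrt n/t$ \cite{SST}. Put
\[
K_A=A^\top A,\qquad K_L=L^\top L,\qquad J=K_AK_L^{-1}=H^\top(I-H^\top)^{-1}.
\]
The $y_i$ are eigenvectors of $J$. The null vector of $Z^\top$ associated with a vector $y$ is $(A^{-\top}y,-L^{-\top}y)$, and forming it appears to need two solves. We show that an algorithm which knows a space containing $J^{-1}y$, $y$ and $Jy$ for many $y$ has, in effect, done many of these solves already.

\begin{proposition}\label{prop:pair}
Let $n\ge48$ and $0<\delta\le n^{-28}$. An algorithm makes at most $n/20$ products with the pair and then names a subspace $\calY\subseteq\R^n$ of dimension at most $n/20$. Let $E$ be the event that $\calG$ holds and there is a subspace $\calD$ of dimension $3g$ with
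\begin{equation}\label{chain}
\dist(J^jy,\calY)\le\delta\|y\|\qquad\text{for all }y\in\calD,\quad j=-1,0,1 .
\end{equation}
Then $\PP(E)\le2^{n^2}\delta^{gn/108}$.
\end{proposition}
\begin{proof}
Put $t=\lfloor n/10\rfloor$ and $a=2\lfloor n/4\rfloor\ge n/3$. Choose from the answers a $t$-dimensional space $\calV$ containing $\calY$, all vectors to which $A$ or $L$ was applied, and all answers returned by $A^\top$ or $L^\top$. Let $\Pi=\calP_{\calV^\perp}$ and
\[
\calS_A=\Pi K_A^{-1}\calV,\qquad \calS_L=\Pi K_L^{-1}\calV .
\]

We first show that these two spaces are nearly transversal. Condition on the answers and on $A$. By \eqref{cond}, the law of $L$ is invariant under $L\mapsto LO$ for every orthogonal $O$ that fixes $\calV$ pointwise. This substitution sends $\calS_L$ to $O^\top\calS_L$. Hence, given its dimension $t'\le t$, the space $\calS_L$ is uniformly distributed in $\calV^\perp$. Represent it as the range of a Gaussian $(n-t)\times t'$ matrix $\Omega$. The norm of $\Omega$ is independent of its range and is at most $n$ with probability at least $1/2$.

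Let $E_1$ be the event that a $g$-dimensional subspace of $\calS_L$ is $\sqrt\delta$-close to $\calS_A$. If $E_1$ holds and $\|\Omega\|\le n$, the projection of $\Omega$ onto the orthogonal complement of $\calS_A$ in $\calV^\perp$ has $g$ singular values at most $n\sqrt\delta$. This projection is a Gaussian matrix with $t'$ columns and at least $n-2t\ge t'+a$ rows. Lemma \ref{lem:small} gives
\begin{equation}\label{E1}
\PP(E_1)\le2(n^2\sqrt\delta)^{ga}.
\end{equation}

Now suppose that $E$ holds and $E_1$ does not. The restriction of $I-\calP_{\calS_A}$ to $\calS_L$ has fewer than $g$ singular values at most $\sqrt\delta$. So there is a subspace $\calS'\subseteq\calS_L$ of codimension less than $g$ such that
\begin{equation}\label{transversal}
\dist(e,\calS_A)\ge\sqrt\delta\,\|e\|\qquad\text{for }e\in\calS'.
\end{equation}
For $y\in\calD$, let $x$ be either $K_A^{-1}y$ or $K_L^{-1}y$. Then $(K_Ax,K_Lx)$ equals $(y,J^{-1}y)$ or $(Jy,y)$, and both entries are within $\delta\|y\|$ of $\calV$. Consequently the vectors
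\[
e_A=\Pi K_A^{-1}\calP_{\calV}K_Ax\in\calS_A,\qquad e_L=\Pi K_L^{-1}\calP_{\calV}K_Lx\in\calS_L
\]
are both within $n^2\delta\|y\|$ of $\Pi x$. Requiring $e_L\in\calS'$ for both choices of $x$ imposes fewer than $2g$ linear conditions on $y$. These hold on a $g$-dimensional subspace $\calD'\subseteq\calD$. On $\calD'$, \eqref{transversal} gives $\|e_L\|\le2n^2\sqrt\delta\|y\|$, and therefore
\[
\|\Pi K_A^{-1}y\|,\ \|\Pi K_L^{-1}y\|\le3n^2\sqrt\delta\,\|y\| .
\]
The vector $z=(AK_A^{-1}y,\,-LK_L^{-1}y)\in\R^{2n}$ lies in $\calN(Z^\top)$ and has norm at least $\|y\|/n$. Its distance from $A\calV\times L\calV$ is at most $6n^3\sqrt\delta\|y\|$. Thus a $g$-dimensional subspace of $\calN(Z^\top)$ is $6n^4\sqrt\delta$-close to $A\calV\times L\calV$.

Finally, each product with the pair can be obtained from one product with $Z$ or $Z^\top$. Extend the algorithm by applying $Z$ to a basis of $\calV$, and then $Z^\top$ to a basis of $A\calV\times L\calV$. It makes at most $n/20+3t\le n/2$ products. Proposition \ref{prop:null} with $G=Z$ and $\nu=h=n$ gives
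\[
\PP(E\setminus E_1)\le(48n^6\sqrt\delta)^{ga/9}e^{9n^2/32}.
\]
Since $48n^6\sqrt\delta\le\delta^{1/4}$, adding \eqref{E1} yields $\PP(E)\le(2+e^{9n^2/32})\delta^{gn/108}\le2^{n^2}\delta^{gn/108}$.
\end{proof}

\section{Lower bounds for GSVD computation}\label{sec4}
In this section $c_*>0$ is an absolute constant, $n$ exceeds an absolute constant, and $1\le k\le n$.

\subsection{Finite storage}
The first result covers every factor of the GSVD. The stacked matrix $Z$ is here a Gaussian $2n\times n$ matrix, so the bound does not come from ill conditioning of $M$.

\begin{theorem}\label{thm:all}
Let $A,L\in\R^{n\times n}$ be independent and Gaussian, and let $\eps\le n^{-56}$. Suppose that an $S$-bit algorithm performs one of the following tasks with probability at least $1/2$.
\begin{itemize}
\item[(i)] For one fixed list among $\{p_{A,i}\}$, $\{p_{L,i}\}$, $\{x_i\}$, $\{y_i\}$, write $\eps$-accurate approximations to some $k$ of its members, in any order.
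\item[(ii)] For one fixed list among $\{u_i\}$, $\{v_i\}$, write $\eps$-accurate approximations to its first $k$ members, in their natural order, for some starting vector $b$ that may depend on the input.
\end{itemize}
Then
\[
T\ge c_*\,kn\min\Big\{1,\frac{\ell}{n},\frac{n\ell}{S}\Big\}-n .
\]
\end{theorem}
\begin{proof}
Put $g=\lceil500(n+S/n)/\ell\rceil$, $g'=3g+4$ and $q=\lfloor n/40\rfloor$. It suffices to prove $T+n\ge kn/(80g')$, and we may assume $g'\le n/80$. We apply Lemma \ref{lem:segment} to families of size $g'$, with $\calG$ from \eqref{good}. In (i), a family is correct if all its members are $\eps$-accurate. In (ii), it is correct if its labels are consecutive and its members are $\eps$-accurate for some common $b$.

Fix a label set $I$ and an algorithm with $q$ products, and denote the target vectors by $z_i$. Let $F=I_n$ for the list $\{y_i\}$, $F=L^\top$ for $\{p_{L,i}\}$, $F=A^\top$ for $\{p_{A,i}\}$ and $\{u_i\}$, and $F=A^\top A$ for $\{x_i\}$ and $\{v_i\}$. Let the algorithm apply $F$ to its outputs and name the span $\calY$ of the results. It has then made at most $q+2g'\le n/20$ products.

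Suppose that $\calG$ holds and the family is correct. The $z_i$ are orthonormal with respect to $I_n$, $M$ or $M^{-1}$. Hence the matrix with columns $z_i$, $i\in I$, has condition number at most $n^2$, and its range is $n^3\eps$-close to the span of the outputs. Since $F$ has condition number at most $n^4$, the space $\calY_*=\mathrm{span}\{Fz_i:i\in I\}$ is $n^7\eps$-close to $\calY$.

We claim that there is a $3g$-dimensional space $\calD$ with $J^j\calD\subseteq\calY_*$ for $j=-1,0,1$. In (i), each $Fz_i$ is a multiple of $y_i$ by \eqref{rel}, so the span of any $3g$ of them will do. In (ii), \eqref{ggkb} shows that $H^\top Fz_i$ is a combination of $Fz_{i-1}$, $Fz_i$ and $Fz_{i+1}$. Let $\calY_0$ be the span of the $Fz_i$ that remain after removing two labels at each end of $I$, and set $\calD=H^\top(I-H^\top)\calY_0$. Then $J\calD=(H^\top)^2\calY_0$ and $J^{-1}\calD=(I-H^\top)^2\calY_0$. All three spaces lie in $\calY_*$, which proves the claim.

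As $\|J^{\pm1}\|\le n^4$ and $n^{11}\eps\le\sqrt\eps$, condition \eqref{chain} holds with $\delta=\sqrt\eps$. By Proposition \ref{prop:pair}, the probability in \eqref{segment} is at most $2^{n^2-gn\ell/216}$. The number $gn\ell/432$ exceeds $n^2+S$ by the choice of $g$, and it exceeds $(g'+1)\log n+2$ for large $n$. Lemma \ref{lem:segment} gives $T+q\ge qk/g'$, as required.
\end{proof}

For $\ell=O(\log n)$ this bound is nearly linear. The next result is stronger at such accuracies. It prescribes the generalized singular values and makes the common right factor random.

\begin{theorem}\label{thm:right}
Fix $b\ne0$ and $Q_A,Q_L\in\R^{n\times n}$ with $Q_A^\top Q_A+Q_L^\top Q_L=I_n$, where $Q_A$ has distinct singular values $c_i\in(0,1)$. Let $A=Q_AR$ and $L=Q_LR$ with $R\in\R^{n\times n}$ Gaussian. Let $\eps\le n^{-12}$ and $S\ge n$. Fix one of the lists $\{x_i\}$, $\{v_i\}$. If an $S$-bit algorithm, which may know $Q_A$, $Q_L$ and $b$, writes $\eps$-accurate approximations to $k$ of its members in any order with probability at least $1/2$, then
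\[
T\ge c_*\,kn\min\Big\{1,\frac{\ell}{\sqrt S},\frac{n\ell}{S}\Big\}-n .
\]
\end{theorem}
\begin{proof}
Here $M=R^\top R$. The targets are $R^{-1}f_i$, where the $f_i$ are the right singular vectors or the right GKB vectors of $Q_A$. These are fixed orthonormal vectors, so by rotation invariance we may take them to be coordinate vectors. The targets are then columns of $R^{-1}$.

Put $g=\lceil150(\sqrt S+S/n)/\ell\rceil$ and $q=\lfloor n/4\rfloor$. It suffices to prove $T+n\ge kn/(16g)$, and we may assume $g\le n/16$. In Lemma \ref{lem:segment} take $\calG=\{\|R\|,\|R^{-1}\|\le n\}$, and call a family correct if all its members are $\eps$-accurate.

Fix $I$ and condition on the rows of $R$ indexed by $I$. Let $G^\top$ consist of the other rows, so that $N=n$, $h=g$ and $\nu=n-g$. A product with the pair needs one product with $G$ or $G^\top$. After applying $G^\top$ to the outputs, we have made at most $q+g\le\nu/2$ products. The columns of $R^{-1}$ indexed by $I$ span $\calN(G^\top)$, and on $\calG$ they form a matrix with condition number at most $n^2$. For a correct family, $\calN(G^\top)$ is therefore $n^3\eps$-close to the span of the outputs.

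Let $a$ be the largest even integer not exceeding $m=\min\{g\ell/36,n\}$. For large $n$ we have $a\ge m/2\ge\max\{g,2\sqrt n\}$, and also $h+a\le2\nu$ and $2n^5\eps\le\sqrt\eps$. Proposition \ref{prop:null} bounds the probability in \eqref{segment} by
\[
2^{-ga\ell/18}e^{a^2/2}\le2^{-ga\ell/36}.
\]
Now $ga\ell/72\ge\min\{g^2\ell^2/36,\,gn\ell\}/144>S$. Since $a\ge2\sqrt n$, we also have $ga\ell/72>(g+1)\log n+2$ for large $n$. Lemma \ref{lem:segment} gives $T+q\ge qk/g$.
\end{proof}

The proof shows that the same bound holds for writing $k$ columns of the inverse of a Gaussian matrix.

\subsection{Exact arithmetic}

\begin{theorem}\label{thm:exact}
An exact algorithm with $w\ge1$ vectors needs
\[
T\ge c_*\,\frac{kn}{4w}-n
\]
products for each of the following tasks on pairs of $n\times n$ matrices:
\begin{itemize}
\item[(i)] writing $k$ columns of a fixed one of $P_A$, $P_L$, $X$, $X^{-\top}$, in any order;
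\item[(ii)] writing $u_1,\dots,u_k$ in this order, for a starting vector of its choice, and likewise $v_1,\dots,v_k$;
\item[(iii)] writing $k$ of the vectors $v_i$, in any order, for a given $b\ne0$.
\end{itemize}
\end{theorem}
\begin{proof}
Let $\ell$ be a large integer. Round every entry of the state, initially and after each step, to the nearest multiple of $2^{-2\ell}$ in $[-2^\ell,2^\ell]$. This gives an $S$-bit algorithm with $S=4wn\ell$. For almost every input and seed, induction over the $T$ regular steps shows that its states and outputs differ from the exact ones by $O(2^{-2\ell})$ as $\ell\to\infty$. Under any absolutely continuous input distribution, its outputs are therefore $2^{-\ell}$-accurate with probability tending to one. For large $\ell$ the minimum in Theorem \ref{thm:all} equals $1/(4w)$, which proves (i) and (ii).

For (iii), let $Q=(Q_A^\top,Q_L^\top)^\top$ be uniformly distributed among matrices with orthonormal columns, and let $R$ be an independent Gaussian matrix. The law of $QR$ is absolutely continuous, because it is invariant under left rotations and $R^\top R$ has a density. By Fubini's theorem we can fix a $Q$, admissible in Theorem \ref{thm:right}, such that the algorithm is correct and regular for almost every $R$ and seed. Apply that theorem to the rounded algorithm and let $\ell\to\infty$.
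\end{proof}

\section{SVD and GSVD computation with limited storage}\label{sec5}
We now give upper bounds. They combine familiar devices: recursive splitting as in fast polynomial evaluation \cite{BorodinMoenck}, the use of one Lanczos run for several right-hand sides \cite{Saad}, the band Lanczos process \cite{Ruhe}, and restarting a recurrence from checkpoints. No numerical stability is claimed for the exact algorithms.

\subsection{Computing the SVD}
Suppose that a matrix $K$ has known simple eigenvalues $\lambda_i$ with eigenvectors $z_i$, and that we hold $z_I=\sum_{i\in I}z_i$. Given a partition $I=I_0\cup I_1$, let $\phi$ be the polynomial of degree less than $|I|$ with $\phi(\lambda_i)=0$ on $I_0$ and $\phi(\lambda_i)=1$ on $I_1$. Then
\begin{equation}\label{split}
z_{I_1}=\phi(K)z_I,\qquad z_{I_0}=z_I-z_{I_1}.
\end{equation}
By Horner's rule this \emph{split} takes fewer than $|I|$ applications of $K$ and $O(1)$ vectors, including the coefficients of $\phi$.

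\begin{theorem}\label{thm:svd}
\begin{itemize}
\item[(i)] An exact algorithm with $O(\log n)$ vectors and $O(n\log n)$ products computes the SVD of almost every $A\in\R^{n\times n}$.
\item[(ii)] Let $n$ be large and $\eps\le1/n$. There is an algorithm with $O(n\ell\log n)$ bits and $O(n\ell\log n)$ products with the following property. Whenever $\|A\|\le1$ and $\sigma_i^2-\sigma_{i+1}^2\ge1/(2n)$ for $1\le i\le n$, where $\sigma_i$ are the singular values of $A$ and $\sigma_{n+1}=0$, it writes $\eps$-accurate approximations to all left and right singular vectors with probability at least $2/3$.
\end{itemize}
\end{theorem}
\begin{proof}
Let $K=A^\top A$. For almost every $A$, its eigenvalues are simple and positive, and the first coordinate vector $e_1$ is a sum of $n$ nonzero eigenvectors. Then $n$ Lanczos steps from $e_1$ give a tridiagonal matrix similar to $K$, and hence the eigenvalues. Split $e_1$ recursively into halves by \eqref{split}, in depth-first order. Each of the $\lceil\log n\rceil$ levels costs at most $2n$ products and holds $O(1)$ vectors. The leaves are multiples of the right singular vectors, and multiplication by $A$ gives the left ones. This proves (i).

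For (ii) we need bounded polynomials. If $E_0,E_1\subseteq[0,1]$ have distance at least $\Delta$ and $0<\delta<1/2$, there is a polynomial $\phi:[0,1]\to[0,1]$ of degree $O(\Delta^{-1}\log(1/\delta))$ with $\phi\le\delta$ on $E_0$ and $\phi\ge1-\delta$ on $E_1$. Indeed, take a $\Delta^{-1}$-Lipschitz function with values in $[1/8,7/8]$ that equals $1/8$ on $E_0$ and $7/8$ on $E_1$. Approximate it within $1/8$ by Jackson's theorem, compose with $\sum_{j>r/2}\binom rjt^j(1-t)^{r-j}$ for $r=O(\log(1/\delta))$, and apply Hoeffding's inequality.

Draw a Gaussian vector $z$. With probability at least $2/3$, all its coordinates in the eigenbasis of $K$ have absolute value in $[n^{-2},n]$. Compute and store the moments $z^\top\mathsf T_j(2K-I)z$ for $j\le O(n\log n)$, where $\mathsf T_j$ are the Chebyshev polynomials. They determine $z^\top\phi(K)z$ for every $\phi$ of that degree. Put $\theta=1/(40n)$. For each multiple $\tau$ of $\theta$ in $[0,1]$, use
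\[
E_1=\{t:|t-\tau|\le\theta\},\qquad E_0=\{t:|t-\tau|\ge2\theta\},\qquad\delta=n^{-8},
\]
and mark $\tau$ if $z^\top\phi(K)z\ge n^{-4}/2$. This quantity is at least $(1-\delta)n^{-4}$ if an eigenvalue is within $\theta$ of $\tau$, and at most $n^{-5}$ if none is within $2\theta$. The eigenvalues are at least $20\theta$ apart, so the marked points form $n$ clusters. We obtain and store grid points $\tau_i$ with $|\tau_i-\sigma_i^2|\le2\theta$. The intervals of radius $2\theta$ about $\tau_i$ and $\tau_{i'}$ have distance at least $|i-i'|/(4n)$.

Now split $z$ depth-first, dividing each residue class of indices modulo $2^j$ into its two classes modulo $2^{j+1}$. Use in \eqref{split} the bounded polynomial for the two corresponding unions of intervals, with $\delta=\eps n^{-6}$. Its degree is $O(n2^{-j}\ell)$, so every level costs $O(n\ell)$ products. Both $\phi(K)$ and $I-\phi(K)$ are contractions. Each level therefore adds at most $\delta\|z\|\le\delta n^{3/2}$ to the error. The exact leaves have norm at least $n^{-2}$, and $\sigma_n\ge(2n)^{-1/2}$. Hence the computed leaves and their products with $A$ are $\eps/2$-accurate for large $n$.

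Evaluate all polynomials by their Chebyshev expansions. The coefficients are bounded by $2$ and are functions of the stored $\tau_i$, so they need no storage. An error in the three-term recurrence grows at most linearly with the degree, which is $O(n\ell)$. Since $\ell\ge\log n$, rounding the stored numbers to $O(\ell)$ bits preserves both conclusions about the marked points and gives accuracy $\eps$. The state consists of $O(n\log n)$ such numbers.
\end{proof}

To compare the two problems at polynomial accuracy, take $c_i^2=(n+1-i)/(2n)$ and $\eps=n^{-12}$. The singular vectors of any matrix with singular values $c_i$ can be computed with $O(n\log^2n)$ bits and $O(n\log^2n)$ products. For pairs with these same $c_i$ and the same storage, Theorem \ref{thm:right} shows that the $x_i$ require $\Omega(n^{3/2})$ products. This remains true if $Z$ is promised to have condition number at most $n^2$, since that holds in Theorem \ref{thm:right} with probability tending to one.

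\subsection{Computing the GSVD and the gGKB vectors}
One inner iteration can serve many right-hand sides. To approach the lower bound we must therefore arrange for many solves to be available at the same time, although \eqref{ggkb} offers only one.

\begin{theorem}\label{thm:upper}
Let $1\le d\le n$. For almost every pair $A,L\in\R^{n\times n}$, exact algorithms with $O(n^2/d)$ products compute
\begin{itemize}
\item[(i)] all $c_i$, and all $\alpha_i,\beta_i,u_i,v_i$ ($1\le i\le n$) for a given $b\ne0$, with $O(d)$ vectors and in a permuted order;
\item[(ii)] all $c_i$ and all columns of $P_A$, $P_L$, $X$ and $X^{-\top}$, with $O(d\log(2n/d))$ vectors.
\end{itemize}
\end{theorem}
\begin{proof}
For almost every pair, the conjugate gradient method for $Mx=e_1$ generates $n$ nonzero $M$-conjugate directions $r_j$ by a short recurrence, and
\[
M^{-1}=\sum_{j=1}^n\frac{r_jr_j^\top}{r_j^\top Mr_j}.
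\]
Accumulating this sum applies $M^{-1}$ to any $m$ stored vectors with $4n$ products and $O(m)$ vectors. We call this a \emph{sweep}. For $m=O(n)$, applying $H$ to $m$ vectors thus costs $O(n)$ products.

Define $k_j=e_j$ for $j\le d$ and $k_{j+d}=Hk_j$. The determinant of $(k_1,\dots,k_n)$ is a rational function of the pair. It is nonzero when $M=I_n$ and $H$ has $1/2$ on its diagonal, $1/8$ on its two $d$-th off-diagonals and zeros elsewhere. So it is nonzero almost everywhere. Orthonormalizing the $k_j$ in the $M$-inner product gives $\Psi=(\psi_1,\dots,\psi_n)$. Since $H$ is self-adjoint in that inner product, $H\Psi=\Psi\widehat H$ with $\widehat H=(A\Psi)^\top A\Psi$ symmetric of half-bandwidth $d$. Hence $\psi_{j+d}$ is obtained by orthogonalizing $H\psi_j$ against the preceding $2d$ columns.

One sweep produces $d$ new columns. A \emph{pass} through all columns therefore costs $O(n^2/d)$ products and $O(d)$ vectors, including the storage of $\widehat H$. A first pass yields $\widehat H$, whose eigenvalues are the $c_i^2$. A second pass accumulates any $O(d)$ linear combinations of the $\psi_j$ whose coefficients are known after the first.

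For (i), record also $\Psi^\top A^\top b$ in the first pass. We then know the Gram matrix of $(b,A\Psi)$. It determines all coefficients of the GKB of $A\Psi$, which has $n$ steps for almost every pair. In particular it determines $\alpha_i$, $\beta_i$ and representations
\[
v_i=\Psi\hat v_i,\qquad u_i=\zeta_ib+A\Psi\hat u_i .
\]
Use the second pass to form $(u_i,v_i)$ for $i=1,\ 1+\lceil n/d\rceil,\ 1+2\lceil n/d\rceil,\dots$. From these at most $d$ checkpoints, run \eqref{ggkb} simultaneously. One sweep advances every copy by one step, and $\lceil n/d\rceil$ sweeps produce all vectors.

For (ii), let $\mu=\lceil\log(n/d)\rceil$ and divide the indices into at most $d$ groups of size at most $2^\mu$. For almost every pair the $c_i$ are distinct, and $x_i=\Psi\hat x_i$, where $\hat x_i$ is the unit eigenvector of $\widehat H$ with positive first entry. Use the second pass to form $\sum_{i\in I}x_i$ for every group $I$. Make each group the root of a binary tree of height $\mu$ whose nodes at height $j$ have at most $2^j$ indices, empty nodes being allowed.

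Split the nodes by \eqref{split} with $K=H$, on the following schedule. Put $t_j=2^{\mu+1}-2^{j+1}$. In every tree, node $r=0,\dots,2^{\mu-j}-1$ at height $j\ge1$ uses the sweeps numbered
\begin{equation}\label{schedule}
t_j+r2^j+1,\ \dots,\ t_j+(r+1)2^j .
\end{equation}
Because $t_{j-1}=t_j+2^j$, its two children are processed during the next $2^j$ sweeps. Each height of each tree therefore holds $O(1)$ vectors at any time, and the total is $O(d(\mu+1))=O(d\log(2n/d))$, which is also $O(n)$. There are at most $3\cdot2^\mu\le6n/d$ sweeps. The leaves are the $x_i$. Each is written when it appears, together with $p_{A,i}$, $p_{L,i}$ and $y_i$, which cost three products by \eqref{rel}.

Almost surely, all steps consist of well-defined rational operations, square roots of positive numbers and simple eigenpairs. They are thus regular.
\end{proof}

Algorithm \ref{alg} summarizes part (ii). Taking $d$ proportional to $w$ in (i), and to $w/\log n$ in (ii), gives the upper bounds stated in the introduction.

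\begin{algorithm}[htb]
\caption{Full GSVD with $O(d\log(2n/d))$ vectors, in exact arithmetic}\label{alg}
\begin{algorithmic}[1]
\State Run a band Lanczos pass for $H$ with block size $d$; keep only $\widehat H$
\State Compute the $c_i$ from $\widehat H$; divide the indices into at most $d$ groups
\State Run a second pass to form $\sum_{i\in I}x_i$ for each group $I$
\State Split all groups by \eqref{split}, sharing sweeps according to \eqref{schedule}
\State At each leaf, write $x_i$, $p_{A,i}=Ax_i/c_i$, $p_{L,i}=Lx_i/s_i$ and $y_i=A^\top p_{A,i}/c_i$
\end{algorithmic}
\end{algorithm}

\section{Conclusion and outlook}\label{sec6}
The change of inner product that turns the GSVD into an SVD has a cost which no matrix-free algorithm with little storage can avoid. For generic square inputs in exact arithmetic, a suitable $O(\log n)$ vectors allow the SVD to be computed with $O(n\log n)$ products, while each singular vector matrix of the GSVD needs $\Omega(n^2/\log n)$. For the \textsf{gGKB} vectors we have determined the tradeoff up to constants, and for the full GSVD up to one logarithm.

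Besides that logarithm, two questions remain open. First, at polynomial accuracy and nearly linear storage, our lower bound has exponent $3/2$ and covers only the right vectors. We do not know whether some polynomially conditioned pairs force exponent $2$. Second, Theorem \ref{thm:upper} computes the values $c_i$ with $O(n^2/w)$ products, whereas the singular values of one matrix need only $O(n)$ products and $O(1)$ vectors. Since all the $c_i$ fit into a single vector, Lemma \ref{lem:segment} gives no information about them, and a superlinear lower bound would need a different argument.

\begin{thebibliography}{99}\small
\bibitem{Abrahamson} K. Abrahamson, Time-space tradeoffs for algebraic problems on general sequential machines, J. Comput. System Sci. 43 (1991).
\bibitem{BKW} P. Beame, N. Kornerup and M. Whitmeyer, Quantum time-space tradeoffs for matrix problems, arXiv:2401.05321.
\bibitem{BorodinCook} A. Borodin and S. Cook, A time-space tradeoff for sorting on a general sequential model of computation, SIAM J. Comput. 11 (1982).
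\bibitem{BorodinMoenck} A. Borodin and R. Moenck, Fast modular transforms, J. Comput. System Sci. 8 (1974).
\bibitem{Braverman} M. Braverman, E. Hazan, M. Simchowitz and B. Woodworth, The gradient complexity of linear regression, COLT 2020.
\bibitem{Chen} C. Chen, E. N. W. Epperly, M. W. Mahoney, R. A. Meyer and J. Urschel, A new angle on matrix-vector complexity, arXiv:2611.31955.
\bibitem{DavidsonSzarek} K. R. Davidson and S. J. Szarek, Local operator theory, random matrices and Banach spaces, in Handbook of the Geometry of Banach Spaces I, 2001.
\bibitem{DEM} M. Derezi\'nski, E. N. Epperly and R. A. Meyer, The matrix-vector complexity of $Ax=b$, arXiv:2602.04842.
\bibitem{FaberManteuffel} V. Faber and T. Manteuffel, Necessary and sufficient conditions for the existence of a conjugate gradient method, SIAM J. Numer. Anal. 21 (1984).
\bibitem{FangJia} K. Fang and Z. Jia, The refined joint bidiagonalization method and an implicitly restarted algorithm for large GSVD computations, arXiv:2608.04360.
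\bibitem{Garvey} S. D. Garvey, F. Tisseur, M. I. Friswell, J. E. T. Penny and U. Prells, Simultaneous tridiagonalization of two symmetric matrices, Internat. J. Numer. Methods Engrg. 57 (2003).
\bibitem{Ge} R. Ge, C. Jin, S. M. Kakade, P. Netrapalli and A. Sidford, Efficient algorithms for large-scale generalized eigenvector computation and canonical correlation analysis, arXiv:1604.03930.
\bibitem{GolubKahan} G. H. Golub and W. Kahan, Calculating the singular values and pseudo-inverse of a matrix, SIAM J. Numer. Anal. 2 (1965).
\bibitem{GolubYe} G. H. Golub and Q. Ye, An inverse free preconditioned Krylov subspace method for symmetric generalized eigenvalue problems, SIAM J. Sci. Comput. 24 (2002).
\bibitem{Li} H. Li, Characterizing GSVD by singular value expansion of linear operators and its computation, arXiv:2404.00655.
\bibitem{LiesenStrakos} J. Liesen and Z. Strako\v s, On optimal short recurrences for generating orthogonal Krylov subspace bases, SIAM Rev. 50 (2008).
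\bibitem{Marsden} A. Marsden, V. Sharan, A. Sidford and G. Valiant, Efficient convex optimization requires superlinear memory, COLT 2022.
\bibitem{Menart} M. Menart, A. Nikolov and O. Shamir, Stronger memory-query tradeoffs for convex optimization: the limitations of subquadratic memory, arXiv:2607.24827.
\bibitem{PaigeSaunders} C. C. Paige and M. A. Saunders, Towards a generalized singular value decomposition, SIAM J. Numer. Anal. 18 (1981).
\bibitem{Ruhe} A. Ruhe, Implementation aspects of band Lanczos algorithms for computation of eigenvalues of large sparse symmetric matrices, Math. Comp. 33 (1979).
\bibitem{Saad} Y. Saad, On the Lanczos method for solving symmetric linear systems with several right-hand sides, Math. Comp. 48 (1987).
\bibitem{SST} A. Sankar, D. A. Spielman and S.-H. Teng, Smoothed analysis of the condition numbers and growth factors of matrices, SIAM J. Matrix Anal. Appl. 28 (2006).
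\bibitem{Sidje} R. B. Sidje, Simultaneous tridiagonalization of two large sparse symmetric matrices with a three-term recurrence, Copper Mountain Conference abstract, 2014.
\bibitem{Simchowitz} M. Simchowitz, A. El Alaoui and B. Recht, Tight query complexity lower bounds for PCA via finite sample deformed Wigner law, STOC 2018.
\bibitem{VanLoan} C. F. Van Loan, Generalizing the singular value decomposition, SIAM J. Numer. Anal. 13 (1976).
\bibitem{Zha} H. Zha, Computing the generalized singular values/vectors of large sparse or structured matrix pairs, Numer. Math. 72 (1996).
\bibitem{ZwaanHochstenbach} I. N. Zwaan and M. E. Hochstenbach, Generalized Davidson and multidirectional-type methods for the generalized singular value decomposition, arXiv:1705.06120.
\end{thebibliography}

\end{document}
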